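\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\F}{{\mathcal F}}

\title{Two cells decide exponential synchronization of quorum-sensing networks with a noisy medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cells that communicate through a shared medium synchronize if each cell is contracting for every signal it may receive. This sufficient condition excludes cells that oscillate or switch on their own. We give a necessary and sufficient condition for identical smooth cells with compact state space, coupled through their mean secretion to a noisy medium. The medium is confined to a box by reflection and carries white noise, of any positive intensity, in each secretion channel. If two cells synchronize exponentially with positive probability from every initial state, then every population does so almost surely. This happens exactly when any two cell states can be steered together through the medium and one Lyapunov exponent of the one-cell network is negative. It is also equivalent to contraction in mean, with constants independent of the number of cells. We draw consequences for entrainment, protection from noise and weakly perturbed oscillators.
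\end{abstract}

\section{Introduction}

Engineered bacteria and catalytic particles can oscillate in unison without being in contact \citep{Gar04,Tay09,Dan10}. Each unit releases a chemical into a common solution and responds to its concentration. The basic question about such \emph{quorum-sensing} networks is whether they synchronize from every initial state, and how the answer depends on the number $N$ of cells.

\citet{RS10} showed that synchronization is global, for every $N$ and every medium, when the cell is contracting for every input. A cell that oscillates or is bistable under some constant input fails this test. For such cells the usual tool is the conditional Lyapunov exponent of the synchronized motion \citep{PC90}. That test is only local, and stable synchrony can coexist with clustered states \citep{Oku93,Li26}. Russo and Slotine also point out that real media are noisy, and leave the effect of this noise for further study.

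For networks with noise, Lyapunov functions give sufficient conditions for synchronization \citep{RSh16,FRB19,AS22}. Thresholds have been computed for phase models with coupling and common noise \citep{Pim16}. There are also results for mean-field equations, with quadratic attraction \citep{Mai23} or with a mean field that evolves deterministically \citep{GGH26}. For \emph{uncoupled} copies of a system under common noise there is a general theory \citep{LeJ87,Bax91,FGS17}. It includes necessary and sufficient conditions \citep{New18}, and global contraction on average when the exponents are negative and pairs can be brought together \citep{BM24}. In that setting the passage from two copies to $N$ is immediate. In a quorum-sensing network it is not, because the cells produce the signal that drives them, and its law depends on the whole population.

In this paper we show that noise in the medium leads to an exact criterion that does not involve $N$. The setting is that of identical smooth cells, compact state spaces, and white noise in each secretion channel. The coupling may have any sign and strength, and no noise acts on the cells themselves. In Section~\ref{sec:main} we prove that three properties are equivalent:
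\begin{itemize}
\item exponential synchronization of two cells, with positive probability, from every initial state;
\item a negative conditional exponent together with steerability of pairs;
\item contraction in mean, uniformly over all populations.
\end{itemize}
Thus an averaged form of contraction is necessary as well as sufficient. Without noise, no finite number of cells decides for the others. Section~\ref{sec:control} treats periodic forcing. Section~\ref{sec:N} gives estimates that are uniform in $N$, and conditions under which weak noise makes local stability global. Section~\ref{sec:examples} contains examples.

Our proofs use the virtual system of partial contraction \citep{LS98,WS05}. The passage from negative exponents to small moments comes from the theory of random maps \citep{LeP82,BS88,BM24}. The use of Girsanov's theorem to give two systems the same input comes from asymptotic coupling \citep{EMS01,HMS11}. The point specific to quorum sensing is that any population can imitate the signal of a single cell, at a cost in probability that does not grow with $N$.

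\section{Stochastic contraction tools}

\subsection{Basic results}

We use the multiplicative ergodic theorem in the following form \citep[see][Section 1]{KM99}.

\begin{Theorem}[Oseledets]\label{thm:osel}
Let $A_1,A_2,\ldots$ be a stationary sequence of matrices, uniformly bounded together with their inverses. Almost surely there is a symmetric matrix $F$ such that $\Theta_k=e^{kF}(A_k\cdots A_1)^{-1}$ satisfies $\log\Vert\Theta_k^{\pm1}\Vert=o(k)$.
\end{Theorem}

Two elementary facts will also be used repeatedly.

\medskip\noindent{\bf Small moments}\ \ \ Suppose $\abs{\log R}\le A$ and $\E\log R\le-1$, and put $p=1/(2A^2)$. Since $e^s\le1+s+s^2$ for $\abs s\le1$,
\begin{equation}\label{eq:small}
\E R^p\le 1-p/2 .
\end{equation}

\noindent{\bf Averages}\ \ \ For a uniformly bounded adapted sequence, the average of the first $k$ terms and the average of their conditional means given the past differ by $o(1)$ almost surely. This is the law of large numbers for martingales.

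\subsection{Change of drift}

Let $\Omega$ be the space of continuous paths $Y:[0,\infty)\to\R^m$ with $Y_0=0$, and let $\F_t$ be its natural filtration. Let $b_t(Y)$ and $b'_t(Y)$ be bounded nonanticipating functionals, Lipschitz in $Y$ on bounded time intervals. Let $\Pp$ and $\Pp'$ be the laws of the solutions of $dY=b_t\,dt+\sigma dW$ and $dY=b'_t\,dt+\sigma dW$, where $W$ is a Brownian motion and $\sigma>0$. For $T\le\infty$ put
$$
I_T=\sigma^{-2}\int_0^T\abs{b_t-b'_t}^2dt,\qquad
\norm{\Pp-\Pp'}_T=\sup_{A\in\F_T}\abs{\Pp(A)-\Pp'(A)} .
$$

\begin{Lemma}\label{lem:gir}
(a) If $A\in\F_T$ and $I_T\le c$ on $A$, then $\Pp(A)^2\le e^c\,\Pp'(A)$.

(b) With $H=\frac12\E I_T$, we have $\norm{\Pp-\Pp'}_T\le\min\{\sqrt{H/2},\,1-e^{-H}/2\}$.

(c) For $T<\infty$, every nonempty open set in $\F_T$ has positive probability.
\end{Lemma}

\subsection{From local to global contraction}

\begin{Lemma}\label{lem:renew}
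Let $\xi_k$ be a Markov chain and $V\ge0$ a bounded measurable function. Assume that there are $\delta,q>0$, $\theta\in(0,1)$ and an integer $k_0$ such that

(a) $\E_\xi V(\xi_1)\le\theta V(\xi)$ whenever $V(\xi)\le\delta$;

(b) $\Pp_\xi\left(\min_{k\le k_0}V(\xi_k)\le\delta/2\right)\ge q$ for every $\xi$.

\noindent Then there are $C,\gamma>0$ with $\E_\xi V(\xi_k)\le Ce^{-\gamma k}V(\xi)$ for all $\xi$ and $k$.
\end{Lemma}

Both lemmas are proved in the Appendix.

\section{Main Results}\label{sec:main}

\subsection{The basic model and an exact criterion}\label{sec:model}

We consider the network
\begin{equation}\label{eq:net}
\begin{aligned}
\dot x_i&=f(x_i,z,t),\qquad i=1,\ldots,N,\\
dz&=g(z,t)\,dt+B\Big[h\Big(z,\frac1N\sum_{j=1}^Nu(x_j),t\Big)dt+\sigma\,dW\Big]+dK .
\end{aligned}
\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item The functions $f,g,h,u$ are smooth. They are independent of $t$ or periodic in $t$, with the period normalized to $1$.
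\item The medium $z$ lies in a compact box $Z\subset\R^d$ with nonempty interior, and $dK$ is the normal reflection at its faces.
\item The cell states lie in a compact set $X\subset\R^{n_1}\times\mathbb T^{n_2}$ with nonempty interior, which is forward invariant for every continuous signal $z(t)\in Z$. We write $\abs{x-y}$ for the flat distance.
\item $W$ is an $m$-dimensional Brownian motion, $B$ is a constant $d\times m$ matrix, and $\sigma>0$.
\end{itemize}
The columns of $B$ are the secretion channels, and the other directions of the medium need carry no noise. For $B=I$ the drift of the medium is an arbitrary smooth function of $z$, $t$ and the mean secretion. Constants may depend on these data, including $\sigma$, but never on $N$ or the initial state unless this is said.

Write $dY$ for the bracket in (\ref{eq:net}). The reflection map of a box is Lipschitz in the supremum norm \citep{Kru07}. Hence an initial value $z$ and a path $Y\in\Omega$ determine a signal $z_t$, which is Lipschitz in $(z,Y)$ on bounded time intervals. Let $\varphi_t$ be the flow of the \emph{virtual system} $\dot y=f(y,z_t,t)$. We may cut $f$ off far from $X$. Then there is $L\ge1$ such that, for $x\ne y$,
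\begin{equation}\label{eq:lip}
\abs{\log R_t}\le Lt,\qquad R_t=R_t(x,y):=\frac{\abs{\varphi_tx-\varphi_ty}}{\abs{x-y}} .
\end{equation}

A \emph{population} is a probability measure $\mu$ on $X$. Let $\Pp_{\mu,z}$ be the law of the solution of
$$
dY=b^\mu_t\,dt+\sigma\,dW,\qquad b^\mu_t=h\Big(z_t,\int u\circ\varphi_t\,d\mu,t\Big).
$$
Network (\ref{eq:net}) is the case $\mu=\frac1N\sum_i\delta_{x_i(0)}$, with $x_i(t)=\varphi_tx_i(0)$. Note that $\varphi_t$ is the same function of $(z,Y)$ for all populations. Only the law of $Y$ depends on $\mu$.

Let $\mu_t$ be the image of $\mu$ under $\varphi_t$. At integer times, $(\mu_t,z_t)$ together with any finite set of virtual trajectories is a time-homogeneous Markov chain. For fixed $W$ it depends continuously on its initial state.

We write $\Pp_{x,z}$ for $\Pp_{\delta_x,z}$. This is the law of the \emph{one-cell network}, which describes the synchronized motion. Its conditional exponent is
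\begin{equation}\label{eq:lambda}
\lambda=\inf_{k\ge1}\frac1k\max_{X\times Z}a_k,\qquad a_k(x,z)=\E_{x,z}\log\norm{D\varphi_k(x)} .
\end{equation}
By subadditivity the infimum is also the limit. The next lemma is standard \citep[compare][]{BM24}, and we include its proof in the Appendix.

\begin{Lemma}\label{lem:exp}
The one-cell chain has a stationary law $\nu$ such that $k\lambda\le\int a_k\,d\nu$ for all $k$. If $(x,z)$ has law $\nu$, then $t^{-1}\log\norm{D\varphi_t(x)}\to\lambda$ almost surely.
\end{Lemma}

\begin{Definition}
Pairs are \emph{steerable} if for all $x,y\in X$, $z\in Z$ and $\varepsilon>0$ there are $Y\in\Omega$ and $t\ge0$ with $\abs{\varphi_tx-\varphi_ty}<\varepsilon$.
\end{Definition}

This is a deterministic condition, and it does not involve $h$, $u$ or $\sigma$. For $B=I$ every continuous signal starting at $z$ is produced by some $Y$, and the signal can be moved to any other value arbitrarily fast. Steerability then just says that any two cell states can be brought arbitrarily close by some continuous signal in $Z$.

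\begin{Theorem}\label{thm:main}
Under the assumptions above, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $N\ge2$ and every initial state of (\ref{eq:net}), with positive probability
$$
\chi:=\limsup_{t\to\infty}\frac1t\log\max_{i,j}\abs{x_i(t)-x_j(t)}<0 .
$$
\item[(ii)] Pairs are steerable and $\lambda<0$.
\item[(iii)] The virtual system is \emph{contracting in mean}: there are $p\in(0,1]$ and $C,\gamma>0$ such that, for every population $\mu$ and all $z\in Z$, $x,y\in X$, $t\ge0$,
\begin{equation}\label{eq:mean}
\E_{\mu,z}\abs{\varphi_tx-\varphi_ty}^p\le Ce^{-\gamma t}\abs{x-y}^p .
\end{equation}
\end{enumerate}
When they hold, $\chi\le\lambda$ almost surely, for every $N$ and every initial state.
\end{Theorem}

\begin{proof}
We start with three finite-time estimates. For $0<p\le1$, let $\W_p(\mu,\mu')$ be the infimum of $\int\abs{x-y}^pd\pi$ over couplings $\pi$ of $\mu$ and $\mu'$. By (\ref{eq:lip}) and compactness of $X$, we have $\vert b^\mu_t-b^{\mu'}_t\vert\le Ce^{Lt}\W_p(\mu,\mu')$. Lemma~\ref{lem:gir}(b) gives
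\begin{equation}\label{eq:tv}
\norm{\Pp_{\mu,z}-\Pp_{\mu',z}}_T\le C_T\W_p(\mu,\mu').
\end{equation}
Let $e$ be the unit direction of a shortest segment from $x$ to $y$. For every path,
\begin{equation}\label{eq:taylor}
\big\vert\log R_T-\log\abs{D\varphi_T(x)e}\big\vert\le C_T\abs{x-y} .
\end{equation}
For nearby points this is Taylor's formula, and otherwise it holds because both logarithms lie in $[-LT,LT]$. Combining (\ref{eq:tv}) and (\ref{eq:taylor}),
\begin{equation}\label{eq:lin}
\big\vert\E_{\mu,z}\log R_T-\E_{x,z}\log\abs{D\varphi_T(x)e}\big\vert
\le C_T\big(\abs{x-y}+\W_1(\mu,\delta_x)\big).
\end{equation}

\medskip\noindent{\bf (ii) implies (iii).}
\emph{Step 1: a single cell captures every virtual trajectory.}
Choose an integer $T$ with $\max a_T\le-2$. By (\ref{eq:taylor}) and (\ref{eq:small}) there are $p\in(0,1]$ and $\delta>0$ such that
\begin{equation}\label{eq:local}
\E_{x,z}R_T^p\le1-p/2\qquad\text{whenever }0<\abs{x-y}^p\le\delta .
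\end{equation}
Consider the chain $(\varphi_{kT}x,\varphi_{kT}y,z_{kT})$ under $\Pp_{x,z}$, with $V=\abs{x-y}^p$. Hypothesis (a) of Lemma~\ref{lem:renew} is (\ref{eq:local}).

To check (b), fix $(x,y,z)$. By steerability and (\ref{eq:lip}), the open set of paths with $\abs{\varphi_{kT}x-\varphi_{kT}y}^p<\delta/2$ is nonempty for some $k$. Its probability is positive by Lemma~\ref{lem:gir}(c), and is lower semicontinuous in $(x,y,z)$. Compactness of $X\times X\times Z$ gives (b). Hence there is an integer $S$ with
\begin{equation}\label{eq:one}
\E_{x,z}R_S^p\le1/4\qquad\text{for all }x\ne y\text{ and all }z .
\end{equation}

\emph{Step 2: every population concentrates.}
Now consider the chain $\xi_k=(\mu_{kS},\varphi_{kS}x,z_{kS})$ under $\Pp_{\mu,z}$, with
$$
V(\mu,x,z)=\int\abs{x-y}^p\mu(dy)=\W_p(\mu,\delta_x).
$$
Since $R_S^p\le e^{LS}$, estimates (\ref{eq:tv}) and (\ref{eq:one}) give $\delta_1>0$ such that
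\begin{equation}\label{eq:near}
\E_{\mu,z}R_S(x,y)^p\le1/2\qquad\text{for all }y\ne x,\text{ whenever }V\le\delta_1 .
\end{equation}
Here $y$ need not be close to $x$. We may therefore multiply by $\abs{x-y}^p$ and integrate against $\mu(dy)$, which gives hypothesis (a).

For (b), choose $k_0$ with $4^{-k_0}(\operatorname{diam}X)^p\le\delta_1/4$, and let
$$
A=\Big\{Y:\int\abs{\varphi_{k_0S}x-\varphi_{k_0S}y}^p\mu(dy)\le\delta_1/2\Big\}.
$$
By iterating (\ref{eq:one}) and using Markov's inequality, $\Pp_{x,z}(A)\ge1/2$. All the drifts $b^\mu$ are bounded by one constant $\bar b$. So Lemma~\ref{lem:gir}(a) gives, for every population,
$$
\Pp_{\mu,z}(A)\ge\tfrac14\exp\left(-4\bar b^2k_0S/\sigma^2\right).
$$
Lemma~\ref{lem:renew} now shows that $\E_{\mu,z}V(\xi_k)\le Ce^{-\gamma k}$, uniformly in $(\mu,x,z)$.

\emph{Step 3: every pair contracts.}
Write $\log R_{kS}$ as the sum of its increments over $k$ blocks of length $S$. If $V\le\delta_1$ at the start of a block, the increment has conditional mean at most $-p^{-1}\log2$, by (\ref{eq:near}) and Jensen's inequality. Otherwise the increment is at most $LS$. By Step 2, the expected number of blocks of the second kind is bounded by a constant. Thus
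$$
\E_{\mu,z}\log R_{kS}\le C-kp^{-1}\log 2\le-1
$$
for one sufficiently large $k$ and all $\mu,z$ and $x\ne y$. Apply (\ref{eq:small}), with a new $p$, and iterate using the Markov property. Together with (\ref{eq:lip}) this proves (\ref{eq:mean}).

\medskip\noindent{\bf (iii) implies (i) and $\chi\le\lambda$.}
The Borel--Cantelli lemma at integer times and (\ref{eq:lip}) give $\chi<0$ almost surely, for every $N$. Fix an integer $T$ and two cells with different initial states. The right side of (\ref{eq:lin}), evaluated at the state reached at time $kT$, tends to zero. The law of large numbers for the increments of $\log\abs{x_i-x_j}$ gives $\chi\le T^{-1}\max a_T$. Take the infimum over $T$.

\medskip\noindent{\bf (i) implies (ii).}
Fix $x,y,z$, and let $G$ be the set of paths for which $\abs{\varphi_tx-\varphi_ty}$ decays exponentially. Start the $N$ cells at $(x,\ldots,x,y)$, and let $\mu$ be this population. By (i), $\Pp_{\mu,z}(G)>0$. In particular $G$ is nonempty, so pairs are steerable.

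On $G$ the difference $b^\mu_t-b^{\delta_x}_t$ decays exponentially, so $I_\infty<\infty$. Applying Lemma~\ref{lem:gir}(a) to $G\cap\{I_\infty\le c\}$ with $c$ large gives
$$
\Pp_{x,z}(G)>0\qquad\text{for all }x,y,z .
$$
The law in this statement no longer depends on $y$. Integrate over $(x,z)$ with the law $\nu$ of Lemma~\ref{lem:exp}, and over $y$ with Lebesgue measure. By Fubini's theorem, with positive probability the set of $y$ attracted exponentially to $\varphi_tx$ has positive Lebesgue measure.

Fix such a triple $(x,z,Y)$ for which the conclusions of Theorem~\ref{thm:osel} and Lemma~\ref{lem:exp} also hold. For the rest of the proof, constants may depend on this triple. There are $a,C>0$ and a set $Q$ of positive measure with
$$
\abs{\varphi_ty-\varphi_tx}\le Ce^{-at}\qquad(y\in Q,\ t\ge0).
$$
Put $J(t)=\partial_xf(\varphi_tx,z_t,t)$ and $\Theta(t)=e^{tF}D\varphi_t(x)^{-1}$. Then $\Vert\Theta(t)^{\pm1}\Vert=e^{o(t)}$, and the generalized Jacobian $(\dot\Theta+\Theta J)\Theta^{-1}$ equals $F$. The largest eigenvalue of $F$ is $\lambda$. Let $e$ be a unit eigenvector for it.

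For $y,y'\in Q$ and large $t$, the difference $w=\varphi_ty-\varphi_ty'$ is a well-defined small vector. It solves $\dot w=(J+O(e^{-at}))w$. Hence $\eta=e^{-\lambda t}\Theta w$ solves
$$
\dot\eta=(F-\lambda I)\eta+E(t)\eta,\qquad\norm{E(t)}\le C'e^{-at/2},
$$
with $C'$ independent of $y$ and $y'$. Choose a large $t_0$ with $\int_{t_0}^\infty C'e^{-at/2}dt\le1/4$. The set $\varphi_{t_0}Q$ has positive measure, so it contains two distinct points on a line parallel to $\Theta(t_0)^{-1}e$. For this pair, suitably ordered, $\eta(t_0)=se$ with $s>0$.

Since $F-\lambda I$ is negative semidefinite, $\abs{\eta(t)}\le s\exp(1/4)$ for $t\ge t_0$. Since it annihilates $e$,
$$
e\cdot\eta(t)\ge s-\tfrac14 s\exp(1/4)\ge s/2 .
$$
But $\abs{\eta(t)}\le\exp(-(\lambda+a)t+o(t))$. Therefore $\lambda\le-a<0$.
\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item On a convex $X$, the condition of \citet{RS10} implies (ii). For $\lambda<0$ it is enough that the matrix measure of their generalized Jacobian have a negative time average under each stationary law of the one-cell network.
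\item If the medium receives the total secretion $\sum_ju(x_j)$, apply the theorem with $Nu$ in place of $u$. For $N\ge2$, the population size then enters the criterion only through the exponent of one cell that secretes $N$ times as much.
\item Nothing is assumed about the synchronized motion. It may be oscillatory or chaotic, since $\lambda$ describes the response of a cell to a given signal and not the stability of the closed loop.
\end{itemize}

\subsubsection*{A simple example: the noise cannot be removed}

Fix $N_0\ge2$, $X=[0,N_0]$ and $Z=[0,1]$, and let
$$
\dot x_i=-(1-z)x_i-z\sin2\pi x_i,\qquad dz=(-z+h(\bar u))\,dt+\sigma dW+dK .
$$
Here $\bar u$ is the mean of $u=(u_0,\ldots,u_{N_0})$, where the $u_k\ge0$ have disjoint supports and $u_k=1$ near the integer $k$. The function $h$ takes values in $[0,1]$. It vanishes when some $\bar u_k=0$, and equals $1$ when all $\bar u_k\ge1/(2N_0+2)$.

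Let $\sigma=0$. For $N\le N_0$ we have $h\equiv0$, so the cells synchronize exponentially from every initial state. For $N>N_0$, spreading the cells as evenly as possible over the integers, with $z=1$, gives an asymptotically stable equilibrium that is not synchronized.

Now let $\sigma>0$ be small. The signal $z\equiv0$ steers all pairs together. In the one-cell network $z$ has stationary mean $O(\sigma)$, and $\partial_xf\le-1+(1+2\pi)z$, so $\lambda<0$. Every population then synchronizes. In particular, the constants in (\ref{eq:mean}) cannot be uniform in $\sigma$.

\subsection{Several cell types and several media}

Suppose that there are $s$ groups of cells, with dynamics $f_r$, state spaces $X_r$ and secretions $u_r$, and that $h$ depends on the $s$ mean secretions. Several interconnected media can be stacked in $z$. Define a product cell by $X=\prod_rX_r$, $f=(f_r)_r$ and $u=(u_r)_r$. The network is then described by $\Pp_{\mu,z}$, where $\mu$ is the product of the empirical measures of the groups.

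If the product cell satisfies (ii), then (\ref{eq:mean}) gives exponential synchronization within each group, uniformly in the group sizes. Conversely, suppose that all groups have at least two cells, and synchronize exponentially with positive probability from every initial state. Start group $r$ at $(x^r,\ldots,x^r,y^r)$. The proof that (i) implies (ii) then applies unchanged. So the criterion is also exact for concurrent synchronization.

\subsection{Cells that cannot be steered together}

Let $B=I$ and $\lambda<0$, and drop steerability. Call two states \emph{compatible} if signals can bring them arbitrarily close. By iterating (\ref{eq:local}), which uses only $\lambda<0$, any two states with $\abs{x-y}^p\le\delta$ are compatible. It follows that compatibility is an open condition, and that the largest number $\kappa$ of pairwise incompatible states is finite. This number depends only on the cell and on $Z$.

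The set $\mathcal D$ of pairwise incompatible $\kappa$-tuples $c=(c_1,\ldots,c_\kappa)$ is compact, and $\varphi_1$ maps it into itself. Put
$$
\lambda_{\mathcal D}=\inf_k\frac1k\max\E_{\mu,z}\log\norm{D\varphi_k(c_j)},
$$
where the maximum is over $c\in\mathcal D$, $j$, $z$ and all $\mu$ supported on $\{c_1,\ldots,c_\kappa\}$. The next result is a counterpart, with feedback, of the finite clustering found by \citet{LeJ87}.

\begin{Theorem}\label{thm:clusters}
Let $B=I$, $\lambda<0$ and $\lambda_{\mathcal D}<0$. There are $p,C,\gamma>0$ such that, for all $\mu$, $z$ and $c\in\mathcal D$,
$$
\E_{\mu,z}\int\min_j\abs{\varphi_ty-\varphi_tc_j}^p\mu(dy)\le Ce^{-\gamma t}.
$$
In particular, every finite population almost surely converges to at most $\kappa$ clusters.
\end{Theorem}

\begin{proof}
Repeat Step 1 with the population $\sum_jw_j\delta_{c_j}$ in place of $\delta_x$, and with $V=\min_j\abs{y-c_j}^p$. The states $(c,w,y,z)$ form a compact set. Hypothesis (a) of Lemma~\ref{lem:renew} follows from $\lambda_{\mathcal D}<0$, (\ref{eq:taylor}) and (\ref{eq:small}), applied at the nearest $c_j$. Hypothesis (b) holds because, by maximality of $\kappa$, each $y$ is compatible with some $c_j$.

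Then repeat Step 2 with
$$
V=\int\min_j\abs{y-c_j}^p\mu(dy)=\min_w\W_p\Big(\mu,\sum_jw_j\delta_{c_j}\Big),
$$
comparing $\mu$ with the minimizing population in (\ref{eq:tv}) and in Lemma~\ref{lem:gir}(a). The last assertion follows from the Borel--Cantelli lemma, since the trajectories $\varphi_tc_j$ stay a fixed distance apart.
\end{proof}

\section{Control by periodic forcing}\label{sec:control}

A periodic input $r(t)$ acting on the medium can be included in $g$. With noise, entrainment means that the law of the state, sampled once per period, converges. When $B=I$, it follows from synchronization of the forced network, with no contraction hypothesis on the medium.

\begin{Theorem}\label{thm:entrain}
Let $B=I$, and assume the conditions of Theorem~\ref{thm:main}. The one-cell chain has a unique stationary law $\nu$. There are $C,\gamma>0$ such that, for every $N$, every initial state, every cell $i$ and every $1$-Lipschitz function $\psi$,
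$$
\Big\vert\E\psi(x_i(k),z(k))-\int\psi\,d\nu\Big\vert\le Ce^{-\gamma k},\qquad k=0,1,2,\ldots
$$
\end{Theorem}

\begin{proof}
We follow the coupling scheme of \citet{HMS11}. Choose an integer $T$ with $Ce^{-\gamma T}\le1/4$ in (\ref{eq:mean}), and take $C_T$ from (\ref{eq:tv}). For two states $(\mu,z)$ and $(\mu',z')$, put $\rho=\min\{1,4C_T\W_p(\mu,\mu')\}$ if $z=z'$, and $\rho=1$ otherwise.

If $\rho<1$, couple the two paths $Y$ maximally on $[0,T]$. By (\ref{eq:tv}) they differ with probability at most $\rho/4$. By (\ref{eq:mean}), the event that they agree contributes at most $\rho/4$ to $\E\rho_T$. So $\E\rho_T\le\rho/2$. When $\rho=1$ it cannot increase, so repeating the construction gives $\E\rho_{lT}\le\rho/2$ for every $l\ge1$.

If $\rho=1$, we first couple the media at time $1$. Under the drift $-g(z_t,t)$ the medium is a reflected Brownian motion, whose density at time $1$ has a positive lower bound. By Lemma~\ref{lem:gir}(a), $\Pp_{\mu,z}(z_1\in A)\ge c\operatorname{vol}(A)^2$ for all Borel sets $A\subset Z$. Applying this to $A$ and its complement shows that the two media can be made equal at time $1$ with probability bounded below. From equal media, (\ref{eq:mean}) bounds $\E I_\infty$ by a constant. By Lemma~\ref{lem:gir}(b), the subsequent paths can then be made to agree forever with probability bounded below. Using (\ref{eq:mean}) again,
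$$
\E\rho_{lT}\le1-c'+C'e^{-\gamma lT},\qquad c'>0 .
$$

Thus, for one large $l$ and some $\theta<1$, any two states admit a coupling with $\E\rho_{lT}\le\theta\rho$. Iterate this, taking for the second copy a stationary one-cell chain $(x^*_k,z^*_k)$. Both $\Pp(z_k\ne z^*_k)$ and $\E\W_p(\mu_k,\delta_{x^*_k})$ decay exponentially. So does $\E\W_p(\mu_k,\delta_{x_i(k)})$, by (\ref{eq:mean}). The triangle inequality for $\W_p$ gives the estimate, and the estimate gives uniqueness.
\end{proof}

\section{Properties that persist as $N$ increases}\label{sec:N}

\subsection{The time needed to synchronize}

Under the conditions of Theorem~\ref{thm:main}, a given pair of cells synchronizes in a time independent of $N$. Summing (\ref{eq:mean}) over the pairs $(1,i)$ and over integer times gives
$$
\Pp\Big(\sup_{s\ge t}\max_{i,j}\abs{x_i(s)-x_j(s)}>\varepsilon\Big)\le CN\varepsilon^{-p}e^{-\gamma t}.
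$$
The whole population therefore synchronizes in time $O(\log N)$. This order cannot be improved in general. If $N$ cells start equally spaced on a circle, then the gaps between neighbors at time $t$ are at most $2\pi e^{Lt}/N$.

\subsection{Protection from noise and variability}

\citet{TSP10} and \citet{RS10} obtain protection from intrinsic noise by means of strong coupling. Here it follows from synchronization itself. Replace the cell equations in (\ref{eq:net}) by
\begin{equation}\label{eq:pert}
dx_i=\big(f(x_i,z,t)+e_i(t)\big)dt+S_i(t)\,dW_i ,
\end{equation}
where $W$ and the $W_i$ are Brownian motions in a common filtration. The adapted processes $e_i$ and $S_i$ represent differences between cells and intrinsic noise.

\begin{Theorem}
Assume the conditions of Theorem~\ref{thm:main}. If $\abs{e_i},\norm{S_i}\le\varepsilon$ and the solutions of (\ref{eq:pert}) remain in $X$, then
$$
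\E\abs{x_i(t)-x_j(t)}^p\le C\big(e^{-\gamma t}\abs{x_i(0)-x_j(0)}^p+\varepsilon^p\big),
$$
with $p,C,\gamma>0$ independent of $N$, $t$ and $\varepsilon$.
\end{Theorem}

\begin{proof}
Choose an integer $T$ with $Ce^{-\gamma T}\le1/2$ in (\ref{eq:mean}). At time $kT$, start an unperturbed network $(\tilde x_i,\tilde z)$ from the current state, driven by the same $W$. Apply Gronwall's lemma to $\max_i\E\sup\abs{x_i-\tilde x_i}+\E\sup\abs{z-\tilde z}$. This quantity is at most $C_T\varepsilon$ over $[kT,(k+1)T]$, uniformly in $N$, because the secretion is an average. Hence $m_k=\E\abs{x_i(kT)-x_j(kT)}^p$ satisfies $m_{k+1}\le m_k/2+2(C_T\varepsilon)^p$. Iterate, and use the same comparison at intermediate times.
\end{proof}

\subsection{Persistent disorder}

Define the lower exponent
$$
\lambda_-=\sup_{k\ge1}\frac1k\min_{x,z,\abs e=1}\E_{x,z}\log\abs{D\varphi_k(x)e} .
$$
For scalar cells whose one-cell chain has a unique stationary law, the uniform ergodic theorem gives $\lambda_-=\lambda$.

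\begin{Theorem}\label{thm:disorder}
Let $\lambda_->0$, and let $D(t)$ be the mean of $\abs{x_i(t)-x_j(t)}$ over pairs $i\ne j$. There is $c>0$ such that, for every $N\ge2$ and all pairwise distinct initial cell states, $\liminf_{t\to\infty}t^{-1}\int_0^tD(s)\,ds\ge c$ almost surely.
\end{Theorem}

\begin{proof}
Choose $T$ for which the minimum in the definition of $\lambda_-$ is a number $a>0$. The function $\log\abs{x_i-x_j}$ is bounded above. So (\ref{eq:lin}) and the law of large numbers give
$$
\liminf_{k\to\infty}\frac1k\sum_{l<k}\Big(\abs{x_i-x_j}+\frac1N\sum_r\abs{x_i-x_r}\Big)(lT)\ge a/C_T .
$$
The mean of the bracket over pairs is at most $2D(lT)$. Finally, $D(t)\ge e^{-LT}D(lT)$ on $[lT,(l+1)T]$ by (\ref{eq:lip}).
\end{proof}

\subsection{How weak noise makes local stability global}

For small $\sigma$, the sign of $\lambda$ can be read from the deterministic model. Let the network be autonomous, with $B=I$. Setting $\sigma=0$ in the one-cell network, and keeping the reflection, gives a semiflow on $X\times Z$. We make the following assumptions on it.
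\begin{itemize}
\item There is a compact, invariant, asymptotically stable set $\mathcal A$, and an integer $T$ with $\norm{D\varphi_T(x)}<1$ for all orbits starting in $\mathcal A$.
\item Every orbit defined for all $t\in\R$ converges to $\mathcal A$, except possibly one equilibrium $\xi_*$.
\item If present, $\xi_*$ is interior and hyperbolic, and its stable subspace does not contain all the $z$-directions.
\end{itemize}
The typical case is a limit cycle together with an unstable equilibrium. The inequality in the first assumption is then the Floquet test for local stability of synchrony.

\begin{Theorem}\label{thm:weak}
Under these assumptions there is $\sigma_0>0$ such that $\lambda<0$ for $0<\sigma<\sigma_0$. If pairs are also steerable, then for these $\sigma$ every finite population synchronizes exponentially, almost surely, from every initial state.
\end{Theorem}

The proof is given in the Appendix.

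\section{Examples}\label{sec:examples}

\subsection{Phase oscillators with arbitrary waveforms}

Consider oscillators with phase response $Q$ and secretion profile $u$,
$$
\dot\theta_i=1+zQ(\theta_i),\qquad
dz=\Big(-\alpha z+\frac1N\sum_ju(\theta_j)\Big)dt+\sigma dW+dK,\qquad Z=[-b,b].
$$
Assume that $\max\abs u<\alpha b$, that $b\max\abs Q<1$, and that $Q$ has least period $2\pi$. No flow on a circle is contracting.

Pairs are steerable. Indeed, let $\Delta=\theta_2-\theta_1\in(0,2\pi)$, and use the signal $z=-c(Q(\theta_2)-Q(\theta_1))$ with $c>0$ small. Then $\dot\Delta=-c(Q(\theta_2)-Q(\theta_1))^2$, so $\Delta$ decreases to a limit in $[0,2\pi)$. Since $\theta_1$ keeps rotating, translation by this limit preserves $Q$. The limit is therefore $0$.

The noise-free one-cell network satisfies $dz/d\theta=(u-\alpha z)/(1+zQ)$. The derivative of the right side in $z$ is $-(\alpha+uQ)/(1+zQ)^2<0$. So a single cycle $z=\zeta(\theta)$ attracts all orbits uniformly. Over one turn of this cycle, $\log D\varphi_t$ increases by
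$$
\Gamma=\int_0^{2\pi}\frac{\zeta(\theta)Q'(\theta)}{1+\zeta(\theta)Q(\theta)}\,d\theta .
$$
If $\Gamma<0$, Theorem~\ref{thm:weak} gives global synchronization for all $N$ and all small $\sigma>0$, whatever stable clusters the noise-free network has. If $\Gamma>0$, there is an integer $T$ with $\log D\varphi_T\ge1$ on every noise-free orbit. Then $\lambda_->0$ for small $\sigma$, and Theorem~\ref{thm:disorder} gives persistent disorder for all $N\ge2$.

\subsection{A genetic relaxation oscillator}

Take the circuit of \citet{KKK04} with Hill exponents $2$ and the nominal parameters quoted by \citet{RS10}:
\begin{gather*}
\dot v_1=\frac3{1+v_2^2}+\frac{w^2}{1+w^2}-v_1,\qquad
\dot v_2=\frac{4.5}{1+v_1^2}-v_2,\\
\dot w=0.01\Big(\frac4{1+v_1^2}-w\Big)+4(z-w).
\end{gather*}
The medium is $dz=(D_e(\bar w-z)-d_ez)\,dt+\sigma dW+dK$, where $\bar w$ is the population mean of $w$. We take $Z=[0,4]$ and $X=[0,4]\times[0,4.5]\times[0,4]$. Russo and Slotine obtain contraction by raising the degradation rates of $v_1$ and $v_2$ from $1$ to $6$ and $2$. We keep the nominal values.

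This cell is not contracting in any metric. For $z\equiv0.8$, eliminate $v_2$ and $w$ from the equilibrium equations. Then $0.38<w^2/(1+w^2)<0.40$, and $\dot v_1$ has signs $+,-,+,-$ at $v_1=0,1,2.2,4$. So there are at least three equilibria.

Pairs are nevertheless steerable. Hold $z\equiv0$, so that $\limsup w\le0.01$. The number $U=\limsup v_1$ satisfies $U\le3.001$ and $U\le G(U)$, where
$$
G(s)=\frac{3}{1+\big(4.5/(1+s^2)\big)^2}+10^{-4}
$$
is increasing. Iteration bounds $U$ successively by $2.50$, $2.17$, $1.86$, $1.49$, $1.02$, $0.52$ and $0.23$. Every trajectory thus ends up in the convex part of $X$ where $v_1\le1/4$, $v_2\ge4$ and $w\le0.02$. There the Jacobian has matrix measure at most $-0.4$ for the norm $4\abs{v_1}+\abs{v_2}+\abs w$, so all trajectories converge to one another.

By Theorem~\ref{thm:main}, for any $D_e$, $d_e$, $\sigma>0$ and $N\ge2$, this network synchronizes exponentially from every initial state if and only if $\lambda<0$. We do not determine the sign of $\lambda$. It depends only on a four-dimensional stochastic equation, whatever the value of $N$.

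\section{Concluding remarks}

For quorum-sensing networks with compact state spaces and noise in each secretion channel, global exponential synchronization is equivalent to contraction in mean. It is decided by the exponent of one cell and the steerability of two, and the estimates hold uniformly in the population size. They are not uniform in the noise intensity, since leaving a stable cluster of the noise-free network may require a rare fluctuation. We have not treated unbounded state spaces, or the slower convergence that can occur when $\lambda=0$.

\appendix
\section{Proofs}

\subsection*{Proof of Lemma \ref{lem:gir}}

For finite $T$, Girsanov's theorem gives $d\Pp/d\Pp'=\mathcal E(M)_T$ on $\F_T$. Here $M$ is a $\Pp'$-martingale with quadratic variation $I_t$, and $\mathcal E$ is the stochastic exponential. Since $\mathcal E(M)_T^2=\mathcal E(2M)_Te^{I_T}$, the Cauchy--Schwarz inequality gives (a). In particular,
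$$
\Pp(A\cap\{I_\infty\le c\})^2\le\Pp(A\cap\{I_T\le c\})^2\le e^c\,\Pp'(A)
$$
for all $A\in\F_T$. By the monotone class theorem, the inequality between the outer terms extends to $A\in\F_\infty$. This is (a) for $T=\infty$.

The relative entropy of $\Pp$ with respect to $\Pp'$ on $\F_T$ equals $H$, by Girsanov's theorem for finite $T$ and by monotone limits for $T=\infty$. So (b) consists of the inequalities of Pinsker and of Bretagnolle and Huber. Finally, on $\F_T$ with $T<\infty$, the law $\Pp$ is equivalent to that of $\sigma W$, which has full support. This gives (c). \qed

\subsection*{Proof of Lemma \ref{lem:renew}}

Let $\tau$ be the first $k\ge0$ with $V(\xi_k)>\delta$. By (a), $\theta^{-(k\wedge\tau)}V(\xi_{k\wedge\tau})$ is a supermartingale. Hence
$$
\E_\xi[V(\xi_k);\tau>k]\le\theta^kV(\xi),\qquad
\sum_j\theta^{-j}\Pp_\xi(\tau=j)\le V(\xi)/\delta .
$$
Put $s_k=\sup_\xi\E_\xi V(\xi_k)$ and $m_k=\max_{0\le j\le k}\theta^js_{k-j}$. The Markov property at $\tau$ gives
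\begin{equation}\label{eq:renew}
\E_\xi V(\xi_k)\le V(\xi)\left(\theta^k+m_k/\delta\right).
\end{equation}
Let $s=\limsup s_k$. Since $s_k$ is bounded, also $\limsup m_k=s$. By (\ref{eq:renew}), $\E_\xi V(\xi_k)\le s/2+o(1)$ uniformly on $\{V\le\delta/2\}$. By (b), the chain enters this set by time $k_0$ with probability at least $q$. The Markov property then gives $s\le qs/2+(1-q)s$, so $s=0$. The factor in (\ref{eq:renew}) is therefore bounded and is at most $1/2$ for some $k\ge1$. Iteration completes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:exp}}

Let $P$ be the transition operator of the one-cell chain. It preserves continuous functions. The $a_k$ are continuous, with $\abs{a_k}\le Lk$ and $a_{j+k}\le a_j+P^ja_k$. Cut $[0,r]$ into blocks of length $k$, and average over the $k$ possible offsets. This gives
$$
a_r\le3Lk+\frac1k\sum_{j<r}P^ja_k .
$$
Evaluate at a maximizer $\xi_r$ of $a_r$ and divide by $r$. Any limit point $\nu$ of the measures $r^{-1}\sum_{j<r}P^j(\xi_r,\cdot)$ is stationary and satisfies $k\lambda\le\int a_k\,d\nu$ for all $k$.

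By Kingman's subadditive theorem, $t^{-1}\log\norm{D\varphi_t(x)}$ has an almost sure limit under $\nu$, with mean at least $\lambda$. By submultiplicativity and the law of large numbers over blocks of length $k$, this limit is at most $k^{-1}\max a_k$ for every $k$. So it equals $\lambda$ almost surely. \qed

\subsection*{Proof of Theorem \ref{thm:weak}}

We show that the stationary laws $\nu_\sigma$ of Lemma~\ref{lem:exp} concentrate near $\mathcal A$ as $\sigma\to0$.

\emph{Escape from the equilibrium.} Logarithmic exit times are classical for nondegenerate noise \citep{Kif81}. Our noise is degenerate, so we give a direct argument. Near $\xi_*$, take smooth coordinates $(\zeta,\zeta')$ in which the local stable manifold is $\{\zeta=0\}$. The noise-free equation then has the form $\dot\zeta=\Lambda(\xi)\zeta$, where $\Lambda(\xi_*)$ has its spectrum in the open right half-plane. By assumption, $\partial_z\zeta(\xi_*)\ne0$. After a linear change of $\zeta$, there are $a,\beta,\beta'>0$ and a neighborhood $U$ of $\xi_*$ on which
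$$
\zeta\cdot\Lambda\zeta\ge a\abs\zeta^2,\qquad
2\beta\le\sum_k\abs{\partial_{z_k}\zeta}^2\le\beta',\qquad
\abs{\zeta\cdot\Delta_z\zeta}\le\beta .
$$
Put $H=\abs\zeta^2+2\beta'\sigma^2/a$, and let $\mathcal L$ be the generator of the one-cell network. On $U$,
$$
\mathcal L\log H\ge\frac{2a\abs\zeta^2+\beta\sigma^2}H-\frac{2\beta'\sigma^2\abs\zeta^2}{H^2}
\ge\frac{a\abs\zeta^2+\beta\sigma^2}H\ge c>0 ,
$$
with $c$ independent of $\sigma$. The oscillation of $\log H$ on $U$ is $O(\log(1/\sigma))$. By Dynkin's formula, so is the mean exit time from $U$, uniformly in the starting point.

\emph{Arrival near $\mathcal A$.} Let $O$ be a neighborhood of $\mathcal A$. Choose an open neighborhood $U'$ of $\xi_*$ whose noise-free orbits stay in a compact subset of $U$ for one unit of time. If there is no $\xi_*$, take $U=U'=\emptyset$. An \emph{$\eta$-chain} is a sequence in which each term is within $\eta$ of the noise-free time-one image of the preceding term. By asymptotic stability, $\mathcal A$ has an open neighborhood $O'$ such that, for small $\eta$, every $\eta$-chain that visits $O'$ stays in $O$ afterwards.

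We claim that there are $\eta>0$ and $r$ such that every $\eta$-chain $\xi_0,\ldots,\xi_l$ with $\xi_l\notin O$ has $\xi_j\in U'$ for $r\le j\le l-r$. Otherwise, let $\eta\to0$ and $r\to\infty$, recenter the chains at an index where the claim fails, and pass to a limit. The result is an orbit defined for all times, different from $\xi_*$, that avoids $O'$ at all integer times. This contradicts the assumptions.

Take $l=2r+\lceil1/\sigma\rceil$. Outside an event of probability $O(le^{-c/\sigma^2})$, the increments of $\sigma W$ within each of the first $l$ unit intervals are below a fixed small threshold. The sampled path is then an $\eta$-chain, and each visit to $U'$ is followed by a unit of time in $U$. So $\xi_l\notin O$ forces the path to stay in $U$ throughout $[r,l-r]$. By the exit estimate and Markov's inequality, this has probability $O(\sigma\log(1/\sigma))$. Starting the chain from $\nu_\sigma$, we conclude that $\nu_\sigma(O)\to1$.

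\emph{Conclusion.} As $\sigma\to0$, the function $a_T$ converges uniformly to its noise-free value. That value is bounded above by a negative constant on a neighborhood of $\mathcal A$. Hence $T\lambda\le\int a_T\,d\nu_\sigma<0$ for small $\sigma$. The last assertion follows from Theorem~\ref{thm:main}. \qed

\end{document}
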